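\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\title{Solution of the Antipodal Point Game\\ for the Lady in a Convex Lake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Lady in the Lake scenario, a swimmer, $L$, prepares her escape from a
runner, $M$, by reaching a moving point opposite to him, the antipodal point.
From the center of a circular lake this takes a quarter of $M$'s lap time,
whatever her speed. This paper asks what becomes of that law when the lake is
an arbitrary convex body. The min-max time is obtained explicitly for every
state in which $L$ starts within the track of the antipodal point.
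Equivalently, the lion and man game is solved in every planar convex arena with
the man confined to the boundary. The Focal Line of the circular game becomes a
surface of chord midpoints, and the center is replaced by the Wigner caustic of
the shore. Against the worst initial position of $M$, the time is half the
largest integral of the support function over a half circle. From the best
starting point it lies between $1/4$ and $(3+\sqrt3)/18\approx0.263$ of a lap.
The lower bound is attained exactly by the centrally symmetric lakes and the
upper bound exactly by the equilateral triangle.
\end{abstract}

\section{Introduction}

The Lady in the Lake scenario pits a swimmer, $L$, of speed $\mu<1$ against a
runner, $M$, of speed $1$, who is restricted to the shore of the unit disk. It
was popularized by Gardner~\cite{gardner} and is a textbook differential
game~\cite{basar}. From much of the lake, $L$'s best plan begins with a swim to
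the \emph{antipodal point}, $E$, which lies opposite $M$ at radius $\mu$.

Von Moll and Pachter~\cite{vmp} treated this first phase as a game of min-max
time. Their solution consists of a Focal Line (FL), a Universal Line (UL), and
two families of tributaries. It is derived from necessary conditions, and the
claims that the FL tributaries fill their region and do not cross are checked
on a plotted example. According to this solution, the time from the center is
$\pi/2$, a quarter of a lap, for every $\mu$.

The antipodal point makes sense in any convex lake with a chosen center: it is
the image of $M$ under the dilation of ratio $-\mu$. This suggests three
questions.
\begin{enumerate}
\item What is the min-max time to reach $E$ in a convex lake, and what replaces
the FL and the UL?
\item For which lakes is a quarter of a lap enough?
\item Which lakes of a given perimeter are best and worst for $L$?
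\end{enumerate}
Theorems~\ref{thm:value} and~\ref{thm:cauchy} address the first question, and
Theorem~\ref{thm:extremal} answers the other two. No smoothness or symmetry is
assumed, so polygons are included.

Since $E$ has the same top speed as $L$, the game is a case of Rado's lion and
man problem, with the man held to a curve. For the circle, the strategy of
staying on the man's radius and its capture time of a quarter lap are
classical~\cite{littlewood,blw}. Flynn~\cite{flynn} studied a faster man on the
circle, and Azamov and Kuchkarov~\cite{ak} studied a game of degree with the
man on a prescribed curve. For equal speeds, Kuchkarov gave sufficient
conditions for capture on the boundary of a Riemannian ball~\cite{k09}, and
necessary and sufficient conditions for capture on a given curve~\cite{k10}. We
are not aware of a determination of the optimal capture time for general convex
shores, or even for an ellipse or a square. The elementary pursuit strategy in
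Lemma~\ref{lem:midpoint} extends the radial strategy and may well be known in
that literature; no priority is claimed for it. The contributions here are its
optimality, the Value function, and the sharp inequalities.

Without rotational symmetry the game has three states, and the singular
surfaces cannot be located by symmetry. We therefore construct a strategy for
each agent and show that their guarantees agree. $L$'s strategy follows a
stable family of convex sets, in the sense of Krasovskii and
Subbotin~\cite{ks}, by means of Moreau's sweeping process~\cite{moreau}.

Section~\ref{sec:scenario} formulates the game, and Section~\ref{sec:time}
solves it. Section~\ref{sec:circle} returns to the circular lake and proves the
global optimality of the flowfield of~\cite{vmp}. Section~\ref{sec:extremal}
determines the extremal lakes, and Section~\ref{sec:conclusion} concludes.

\section{The Lady in a Convex Lake Scenario}\label{sec:scenario}

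The lake is a compact convex set $K\subset\R^2$ with nonempty interior and
perimeter $\ell$. Its shore is parameterized counterclockwise by arc length by
the $\ell$-periodic map $\gamma:\R\to\partial K$. The position of $M$ is
$\gamma(s)$, and, with the chosen center as origin, $E=-\mu\gamma(s)$. Write
$L$'s position as $-\mu x$. Then the dynamics are
\begin{equation}\label{eq:dyn}
|\dot x|\le1,\qquad \dot s=\omega\in[-1,1],
\end{equation}
and $L$ \emph{arrives} at $E$ when $x=\gamma(s)$. The parameter $\mu$ has
disappeared, and we refer to $x$ as $L$'s position from now on. The condition
$x\in K$ says that she is within the track of $E$; in the circular lake it
reads $r\le\mu$, where $r$ is her distance from the center.

We let $x$ range over the whole plane. If the track of $E$ lies in the lake,
requiring $L$ to stay in the water changes nothing, because nearest-point
projection onto the lake fixes $E$ and does not increase speed.

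A strategy for $L$ is a nonanticipative map from paths of $M$ to paths of $L$.
Let $V(x,s)$ be the infimum of the times by which she can guarantee arrival.
The strategies constructed for $M$ are \emph{piecewise open-loop}: he observes
$x$ at finitely many instants and commits to his motion in between. Such a
strategy can be played against any strategy of $L$, so if it prevents arrival
during $[0,T]$, then $V\ge T$. For this it suffices that it prevent arrival at
time $T$ against all paths of $L$. Indeed, after an earlier arrival she could
follow $\gamma(s)$ until time $T$.

Put $e(\beta)=(\cos\beta,\sin\beta)$, so that $e'(\beta)=e(\beta+\pi/2)$. There
is a nondecreasing tangent angle $\alpha$ with $\gamma'=e(\alpha)$ a.e.\ and
$\alpha(t+\ell)=\alpha(t)+2\pi$. Its one-sided limits are $\alpha_\pm$. The
\emph{turning} of an arc $(u,v)$ is $\alpha_-(v)-\alpha_+(u)$. By convexity,
\begin{equation}\label{eq:support}
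e'(\beta)\cdot(x-\gamma(t))\ge0\qquad
\text{for }x\in K,\quad \alpha_-(t)\le\beta\le\alpha_+(t).
\end{equation}
Finally, the midpoint of a chord is denoted by
\[
X(u,v)=\tfrac12\bigl(\gamma(u)+\gamma(v)\bigr).
\]

\section{Min-Max Time in a Convex Lake}\label{sec:time}

Suppose that $L$ must arrive by time $T$. At time $t$, the possible final
values of $s$ form the interval
\begin{equation}\label{eq:uv}
[u,v]=[\,s-(T-t),\ s+(T-t)\,],\qquad \dot u=1+\omega,\quad \dot v=-(1-\omega).
\end{equation}
These intervals are nested and shrink to a point. In effect, $M$ chooses from
which end they shrink.

\subsection{Focal Surface}

\begin{lemma}\label{lem:midpoint}
From $x=X(s-T,s+T)$, $L$ can guarantee arrival by time $T$.
\end{lemma}
\begin{proof}
She keeps $x=X(u,v)$. By~\eqref{eq:uv} her speed is at most
$\frac12(1+\omega)+\frac12(1-\omega)=1$, and $u=v=s$ at time $T$.
\end{proof}

\begin{remark}
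The expression $X(s-T,s+T)$ is d'Alembert's solution of the wave equation for a
closed string released from rest along the shore. For the unit circle it equals
$\cos T\,e(s)$, which is the FL of~\cite{vmp}.
\end{remark}

The next lemma shows that $L$ loses if she is behind this midpoint. A single
run by $M$ does not suffice in general; he must reverse direction in response
to her motion.

\begin{lemma}\label{lem:endgame}
Let $p\le q$, let $\beta-\pi\le\alpha\le\beta$ on $(p,q)$, and let
$s=(p+q)/2$. If
\[
d:=e(\beta)\cdot\bigl(x-X(p,q)\bigr)>0,
\]
then $M$ can prevent arrival during $[0,(q-p)/2]$.
\end{lemma}
\begin{proof}
The case $p=q$ is trivial. Otherwise take $T=(q-p)/2$ in~\eqref{eq:uv}, so that
$[u,v]=[p,q]$ initially. While $u<v$, let $\varphi\in[0,\pi]$ be the turning of
$(u,v)$, and put
\[
y=x-X(u,v),\qquad n_1=-e(\alpha_+(u)),\qquad n_2=e(\alpha_-(v)),\qquad
w(\varphi)=\sin^2\frac\varphi2 .
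\]
When $\varphi>0$, define
\[
Q=\frac{\max(n_1\cdot y,\ n_2\cdot y)}{w(\varphi)} .
\]
$M$ will keep $Q$ bounded below while $v-u$ shrinks.

\emph{Step 1: winning positions.}
If $x$ is farther than $(v-u)/2$ from $\gamma(u)$ or from $\gamma(v)$, then $M$
wins by running to that point. Otherwise $|y\pm c|\le(v-u)/2$, where
$c=(\gamma(v)-\gamma(u))/2$. Hence
\[
n_1\cdot y\le\frac{v-u}2+n_1\cdot c
=\frac12\int_u^v\bigl(1-\cos(\alpha(t)-\alpha_+(u))\bigr)\,dt
\le(v-u)\,w(\varphi),
\]
and the same bound holds for $n_2\cdot y$. If $\varphi=0$, then $|c|=(v-u)/2$,
which forces $y=0$. Thus $M$ wins as soon as
\begin{equation}\label{eq:win}
(\varphi=0\text{ and }y\ne0)\qquad\text{or}\qquad(\varphi>0\text{ and }Q>v-u).
\end{equation}

\emph{Step 2: an inequality for $Q$.}
Let $\varphi>0$. Let $n$ be a unit vector with polar angle in
$[\alpha_-(v),\alpha_+(u)+\pi]$, that is, between $n_2$ and $n_1$, and let
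$\Delta$ be its angle with either one of them. If $\varphi<\pi$, then $n$ is a
nonnegative combination of $n_1$ and $n_2$ whose coefficients sum to
\[
\frac{\sin(\varphi+\Delta)+\sin\Delta}{\sin\varphi}
=\frac{\sin(\varphi/2+\Delta)}{\sin(\varphi/2)} .
\]
If $\varphi=\pi$, then $n=n_1=n_2$ and $\Delta=0$. In both cases, $n\cdot y>0$
implies
\begin{equation}\label{eq:cone}
n\cdot y\le Q\sin(\varphi/2)\sin(\varphi/2+\Delta)\le Q\,w(\varphi+\Delta).
\end{equation}
Taking $n=e(\beta)$ shows that initially either~\eqref{eq:win} holds or
$Q\ge d$.

\emph{Step 3: one move.}
Divide $[p,q]$ into equal cells of length $\delta\le d/4$. Suppose that $u,v$
are grid points, $v-u>d/2$, $\varphi>0$, and $Q>d/2$. If
$n_1\cdot y\ge n_2\cdot y$, then $M$ uses $\omega=1$ for time $\delta/2$, which
removes the first cell of $[u,v]$. Otherwise he uses $\omega=-1$, which removes
the last cell. The cases are symmetric, so consider the first.

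Let $\chi\le\varphi$ be the turning of the removed open cell, and mark new
values with a tilde. Since $L$ moves by at most $\delta/2$,
\[
n_1\cdot\tilde y\ge n_1\cdot y-\frac12\int_u^{u+\delta}
\bigl(1-\cos(\alpha(t)-\alpha_+(u))\bigr)\,dt
\ge Q\,w(\varphi)-\delta\,w(\chi)>0 .
\]
If $\tilde\varphi=0$, then~\eqref{eq:win} now holds. Otherwise
apply~\eqref{eq:cone} in the new state with $n=n_1$ and
$\Delta=\varphi-\tilde\varphi$. This gives
\begin{equation}\label{eq:loss}
\tilde Q\ge Q-\delta\,\frac{w(\chi)}{w(\varphi)} .
\end{equation}

\emph{Step 4: the total loss.}
For $t$ in an open cell of turning $\chi$, consider all grid intervals in
$[p,q]$ that begin or end with this cell, have length greater than $d/2$, and
have turning $\varphi>0$. Let $\lambda_\delta(t)\in[0,1]$ be the largest value
of $w(\chi)/w(\varphi)$ among them, or $0$ if there are none. Each cell is
removed at most once, so in any play the losses in~\eqref{eq:loss} sum to at
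most $\int_p^q\lambda_\delta$.

Discard the countably many $t$ that are grid points of some subdivision,
corners of the shore, or endpoints of maximal straight pieces. If a remaining
$t$ lies inside a straight piece, then $\chi=0$ for small $\delta$. If it does
not, then both $(t-d/4,t)$ and $(t,t+d/4)$ have positive turning, and each
admissible grid interval contains one of them. Thus $\varphi$ is bounded below,
whereas $\chi\to0$. It follows that $\lambda_\delta\to0$ a.e.

By dominated convergence, $M$ can choose $\delta$ with
$\int_p^q\lambda_\delta<d/2$. He repeats Step~3 until~\eqref{eq:win} holds.
Since $Q$ stays above $d/2$, this happens no later than the first time that
$v-u\le d/2$.
\end{proof}

\begin{proposition}\label{prop:focal}
If the arc $(s-\tau,s+\tau)$ has turning in $(0,\pi]$, then
\[
V\bigl(X(s-\tau,s+\tau),\,s\bigr)=\tau .
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:midpoint} gives $V\le\tau$. Let $\bar\alpha$ be the mean of
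$\alpha_+(s-\tau)$ and $\alpha_-(s+\tau)$, and let $\beta=\bar\alpha+\pi/2$.
For $0<T<\tau$,
\begin{multline*}
e(\beta)\cdot\bigl(X(s-\tau,s+\tau)-X(s-T,s+T)\bigr)\\
=\frac12\int_T^\tau\bigl[\sin(\alpha(s+t)-\bar\alpha)
-\sin(\alpha(s-t)-\bar\alpha)\bigr]\,dt .
\end{multline*}
Both angles lie in $[-\pi/2,\pi/2]$. The integrand is therefore nonnegative,
and it is positive near $t=\tau$. Lemma~\ref{lem:endgame} gives $V\ge T$.
\end{proof}

The states in Proposition~\ref{prop:focal} form the \emph{Focal Surface}.

\subsection{Tributaries}

Before using Lemma~\ref{lem:endgame}, $M$ may walk to the middle of any arc
that he can reach in time. The relevant arcs are those between parallel
tangents, cut off at $u$ and $v$.

Let $b(\beta)=\min\{t:\alpha_+(t)\ge\beta\}$. This function is nondecreasing
and left-continuous, and $\alpha_-(b(\beta))\le\beta\le\alpha_+(b(\beta))$. For
$J=[u,v]$ or $J=\R$, let $p(\beta)$ and $q(\beta)$ be the points of $J$ nearest
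to $b(\beta-\pi)$ and $b(\beta)$, respectively. Define
\begin{equation}\label{eq:g}
\tau=\frac{q-p}2,\qquad m=X(p,q),\qquad
g_J(x,\beta)=\tau(\beta)+e(\beta)\cdot\bigl(x-m(\beta)\bigr),
\end{equation}
and
\begin{equation}\label{eq:Phi}
I_J=[\alpha_-(u),\ \alpha_+(v)+\pi],\qquad
\Phi_J(x)=\max_{\beta\in I_J}g_J(x,\beta).
\end{equation}
For $J=\R$ we take $I_J=\R$; in that case $g_J$ is $2\pi$-periodic. For $\beta$
in the interior of $I_J$ we have $b(\beta)\ge u$ and $b(\beta-\pi)\le v$, so
\begin{equation}\label{eq:cut}
[p,q]=J\cap[b(\beta-\pi),\,b(\beta)] .
\end{equation}
In the following lemma, primes denote derivatives in $\beta$.

\begin{lemma}\label{lem:calc}
For fixed $x$ and $J$, the function
$\Psi(\beta)=q(\beta)+e(\beta)\cdot(x-\gamma(q(\beta)))$ has the locally
Lipschitz derivative $\Psi'=e'\cdot(x-\gamma(q))$. Moreover,
\begin{equation}\label{eq:ode}
g_J=\tfrac12\bigl(\Psi(\beta)-\Psi(\beta-\pi)\bigr),\qquad
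g_J'=e'\cdot(x-m),\qquad g_J''+g_J=\tau\quad\text{a.e.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde\beta=\beta+\eta$ and $\tilde q=q(\tilde\beta)$. Strictly between
$q$ and $\tilde q$, the tangent angle lies between $\beta$ and $\tilde\beta$.
Therefore
\begin{align*}
e(\tilde\beta)\cdot(\gamma(\tilde q)-\gamma(q))&=(\tilde q-q)(1+O(\eta^2)),\\
e'(\tilde\beta)\cdot(\gamma(\tilde q)-\gamma(q))&=(\tilde q-q)\,O(\eta).
\end{align*}
The first estimate gives
$\Psi(\tilde\beta)-\Psi(\beta)=(e(\tilde\beta)-e(\beta))\cdot(x-\gamma(q))+O(\eta^2)$,
and hence the formula for $\Psi'$. The second shows that $\Psi'$ is locally
Lipschitz and that $\Psi''=-e\cdot(x-\gamma(q))=q-\Psi$ wherever $q$ is
continuous. Since $p(\beta)=q(\beta-\pi)$, the identities~\eqref{eq:ode}
follow.
\end{proof}

\begin{lemma}\label{lem:mono}
If $J_1\subset J$, then $I_{J_1}\subset I_J$ and $g_{J_1}\le g_J$ on $I_{J_1}$.
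In particular, $\Phi_{J_1}\le\Phi_J$.
\end{lemma}
\begin{proof}
The inclusion holds because $\alpha$ is nondecreasing. We have
\[
2g_J=2e\cdot x+\bigl(q-e\cdot\gamma(q)\bigr)-\bigl(p+e\cdot\gamma(p)\bigr),
\]
and both functions $t\mapsto t\pm e\cdot\gamma(t)$ are nondecreasing. In the
interior of $I_{J_1}$, passing from $J$ to $J_1$ shrinks $[p,q]$
by~\eqref{eq:cut}. The endpoints follow by continuity.
\end{proof}

\subsubsection{Equilibrium Strategy for $M$}

\begin{proposition}\label{prop:M}
Let $x\in\R^2$ and $J=[s-T,s+T]$. If $\Phi_J(x)>T$, then $M$ can prevent
arrival during $[0,T]$.
\end{proposition}
\begin{proof}
Choose $\beta$ in the interior of $I_J$ with $g_J(x,\beta)>T$. Since
$[p,q]\subset J$, $M$ can be at $(p+q)/2$ at time $T-\tau$. At that time $L$'s
position $\tilde x$ satisfies
\[
e(\beta)\cdot(\tilde x-m)\ge e(\beta)\cdot(x-m)-(T-\tau)=g_J(x,\beta)-T>0 .
\]
By~\eqref{eq:cut}, $\beta-\pi\le\alpha\le\beta$ on $(p,q)$.
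Lemma~\ref{lem:endgame} now prevents arrival at time $T$, which suffices.
\end{proof}

\subsubsection{Equilibrium Strategy for $L$}

For $J=[u,v]$ define the compact convex set
\[
W_J=\{x\in K:\ \Phi_J(x)\le(v-u)/2\}.
\]
It is cut out by many half-planes. The key fact is that correcting the worst
violation corrects all the others.

\begin{lemma}\label{lem:dist}
Let $x\in K$ and $T=(v-u)/2$. If $d=\Phi_J(x)-T>0$ and $\beta_*$ attains the
maximum in~\eqref{eq:Phi}, then $x-d\,e(\beta_*)\in W_J$.
\end{lemma}
\begin{proof}
To the left of $I_J$ we have $p=q=u$, and to its right $p=q=v$.
By~\eqref{eq:support}, \eqref{eq:ode}, and the continuity of $g_J'$, it follows
that $g_J'\ge0$ at the left endpoint of $I_J$ and $g_J'\le0$ at the right
endpoint. Thus $g_J'(x,\beta_*)=0$, even if $\beta_*$ is an endpoint. With $m$
and $\tau$ evaluated at $\beta_*$, this means
\[
x=m+(T+d-\tau)\,e(\beta_*),\qquad
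z:=x-d\,e(\beta_*)=m+(T-\tau)\,e(\beta_*).
\]
Since $\tau\le T$, the point $z$ lies on the segment from $m$ to $x$, and so
$z\in K$. Also $g_J(z,\beta_*)=T$ and $g_J'(z,\beta_*)=0$. It remains to show
that $g_J(z,\beta)\le T$ on $I_J$.

For $|\beta-\beta_*|\le\pi$, solving the differential equation
in~\eqref{eq:ode} gives
\[
g_J(z,\beta)-T=\int_{\beta_*}^\beta\sin(\beta-\sigma)\,
\bigl(\tau(\sigma)-T\bigr)\,d\sigma\le0 .
\]

For the other angles, take $\Psi$ at the point $z$. Since
\[
\Psi(\beta)+\Psi(\beta-\pi)=p+q-e(\beta)\cdot(\gamma(q)-\gamma(p))
\in[2p,2q]\subset[2u,2v],
\]
we have both $g_J\le\Psi(\beta)-u$ and $g_J\le v-\Psi(\beta-\pi)$. On
$(\alpha_-(u),\alpha_+(v))$ we have $q=b$, so $\Psi'\ge0$ there
by~\eqref{eq:support}. If $\beta_1,\beta_2\in I_J$ and
$\beta_1\le\beta_2-\pi$, then $\beta_1$ and $\beta_2-\pi$ both lie in
$[\alpha_-(u),\alpha_+(v)]$. Consequently
\[
g_J(z,\beta_1)+g_J(z,\beta_2)\le v-u+\Psi(\beta_1)-\Psi(\beta_2-\pi)\le2T .
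\]
Taking one of the two angles to be $\beta_*$ completes the proof.
\end{proof}

The following is a case of Moreau's theorem on moving convex
sets~\cite{moreau}. The standard regularization proof is included to show that
the resulting strategy is nonanticipative.

\begin{lemma}\label{lem:sweep}
Let $C(t)$, $0\le t\le T$, be nonempty compact convex sets such that
$\dist(z,C(t'))\le t'-t$ whenever $z\in C(t)$ and $t\le t'$. From each point of
$C(0)$ there starts a $1$-Lipschitz path with $x(t)\in C(t)$, whose restriction
to $[0,t]$ depends only on the sets up to time $t$.
\end{lemma}
\begin{proof}
Let $\Pi_t$ be the projection onto $C(t)$. It is $1$-Lipschitz in $x$. It is
measurable in $t$, because $\dist(x,C(t))-t$ is nonincreasing and
$\Pi_tx=x-\frac12\nabla\dist^2(x,C(t))$. Solve
$\varepsilon\dot x_\varepsilon=\Pi_tx_\varepsilon-x_\varepsilon$ from the given
point.

The function $d(t)=\dist(x_\varepsilon(t),C(t))$ is the sum of a Lipschitz
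function and a nonincreasing one, and $\dot d\le1-d/\varepsilon$ a.e. Hence
$d\le\varepsilon$ and $|\dot x_\varepsilon|\le1$. The vector
$-\dot x_\varepsilon$ is an outward normal of $C(t)$ at
$\Pi_tx_\varepsilon=x_\varepsilon+\varepsilon\dot x_\varepsilon$, so
$(\dot x_\varepsilon-\dot x_\eta)\cdot(\Pi_tx_\varepsilon-\Pi_tx_\eta)\le0$.
This gives
\[
\frac{d}{dt}|x_\varepsilon-x_\eta|^2\le4(\varepsilon+\eta).
\]
Thus $x_\varepsilon$ converges uniformly as $\varepsilon\to0$, and the limit
has the stated properties.
\end{proof}

\begin{proposition}\label{prop:L}
If $x\in W_{[s-T,s+T]}$, then $L$ can guarantee arrival by time $T$ without
leaving $K$.
\end{proposition}
\begin{proof}
Let $J(t)$ be the interval~\eqref{eq:uv} and put $C(t)=W_{J(t)}$. If
$z\in C(t)$ and $t\le t'$, then Lemma~\ref{lem:mono} gives
$\Phi_{J(t')}(z)-(T-t')\le t'-t$. By Lemma~\ref{lem:dist}, $C(t')$ is nonempty
and $\dist(z,C(t'))\le t'-t$. By Lemma~\ref{lem:sweep}, $L$ can keep
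$x\in C(t)$.

At time $T$ we have $J=\{s\}$ and $g_J=e(\beta)\cdot(x-\gamma(s))$. If $x\in K$
differs from $\gamma(s)$, the direction of $x-\gamma(s)$ has a polar angle in
$I_J$, so $\Phi_J(x)>0$. Hence $C(T)=\{\gamma(s(T))\}$.
\end{proof}

\subsection{Full Solution}

\begin{theorem}\label{thm:value}
For every convex lake $K$, every $x\in K$, and every $s$, the Value of the game
is
\begin{equation}\label{eq:value}
V(x,s)=\inf\bigl\{T>0:\ \Phi_{[s-T,s+T]}(x)\le T\bigr\},
\end{equation}
with $\Phi$ given by~\eqref{eq:g} and~\eqref{eq:Phi}. $L$ can guarantee arrival
by time $V$, and for each $T<V$, $M$ can prevent arrival during $[0,T]$. For
$x\notin K$, the right side of~\eqref{eq:value} is a lower bound for $V$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:M} and~\ref{prop:L}. The infimum itself
satisfies $\Phi_{[s-T,s+T]}(x)\le T$, because $g_J$ is continuous in the
endpoints of $J$ and $I_J$ grows with $J$. So Proposition~\ref{prop:L} applies
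with $T=V$.
\end{proof}

\begin{remark}\label{rem:flow}
Formula~\eqref{eq:value} also describes the flowfield. Suppose that the shore
is smooth with positive curvature, let $x$ be interior to $K$, and let $T=V$
and $J=[s-T,s+T]$. Lemma~\ref{lem:mono} gives $\Phi_J(x)=T$, so
$x=m+(T-\tau)e(\beta)$ at a maximizing angle. If $M$ proceeds to $(p+q)/2$,
Lemma~\ref{lem:endgame} forces $L$ to swim straight to $m$. There are three
cases.
\begin{enumerate}
\item If $[p,q]=J$, the state is already on the Focal Surface.
\item If $[p,q]$ shares one endpoint with $J$, then $M$ must run at full speed.
$L$'s heading, $\gamma'(p)$ or $-\gamma'(q)$, is the one she will use on the
Focal Surface, so she joins it tangentially. These paths generalize the FL
tributaries.
\item If $[p,q]$ is interior to $J$, then $M$ has time to spare and his control
is not unique. The tangents at $p$ and $q$ are parallel, so $m$ lies on the
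\emph{Wigner caustic}, the locus of midpoints of such chords (see,
e.g.,~\cite{zw}). $L$ approaches the caustic along its tangent. These paths
generalize the UL tributaries.
\end{enumerate}
For a centrally symmetric lake, the caustic is the center.
\end{remark}

The Value simplifies when $M$ may choose his initial position. Let
\[
h_x(\sigma)=\max_{z\in K}e(\sigma)\cdot(z-x)
\]
be the support function of $K$ about $x$. Cauchy's formula states that
$\int_0^{2\pi}h_x=\ell$.

\begin{theorem}\label{thm:cauchy}
For every convex lake $K$ and every $x\in\R^2$,
\begin{equation}\label{eq:cauchy}
\max_sV(x,s)=G(x):=\frac12\max_\beta\int_\beta^{\beta+\pi}h_x(\sigma)\,d\sigma .
\end{equation}
\end{theorem}
\begin{proof}
Take $J=\R$ and write $g=g_\R$. By Lemma~\ref{lem:calc}
and~\eqref{eq:support}, $\Psi'(\beta)=h_x(\beta-\pi/2)$. Hence
\begin{equation}\label{eq:half}
g(x,\beta)=\frac12\int_{\beta-3\pi/2}^{\beta-\pi/2}h_x,\qquad
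g(x,\beta)+g(x,\beta+\pi)=\frac\ell2 .
\end{equation}
In particular, $G=\Phi_\R\ge\ell/4$.

At a maximizing angle $\beta$ we have $g'=0$. We also have $\tau\le G$.
Otherwise the left-continuity of $\tau$ would give $g''=\tau-g>0$ a.e.\ just to
the left of $\beta$, and $g$ would exceed $G$ there. Thus every maximizer
satisfies
\begin{equation}\label{eq:ray}
x=m+(G-\tau)\,e(\beta),\qquad \tau\le G .
\end{equation}

\emph{Lower bound.} Fix a maximizer and let $s=(p+q)/2$. If $\tau\le T<G$, then
$J_1=[s-T,s+T]$ contains $[b(\beta-\pi),b(\beta)]$. So $\beta\in I_{J_1}$ and
$g_{J_1}(x,\beta)=G>T$. When $\tau<G$, Proposition~\ref{prop:M} therefore gives
$V\ge G$. When $\tau=G$, we have $x=m$. The arc $(p,q)$ then has length at
least $\ell/2$, so it is not straight, and Proposition~\ref{prop:focal} gives
$V=G$.

\emph{Upper bound.} For $x\in K$, Lemma~\ref{lem:mono} and
Theorem~\ref{thm:value} give $V\le G$. Now let $x\notin K$. The directions of
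the vectors in $x-K$ form an arc $A$ shorter than $\pi$, and
by~\eqref{eq:ray} every maximizer lies in $A$.

Near any critical angle in $A$, the vector $x-m$ has length at least
$\dist(x,K)$, direction in $A$, and a small component $g'$ along $e'$. Hence
$g''=-e\cdot(x-m)<0$ a.e.\ nearby. So every critical angle in $A$ is a strict
local maximum, and there can be only one.

It follows that outside $K$ the convex function $G$ is $C^1$, with unit
gradient $e(\beta)$. Let $L$ follow $\dot x=-\nabla G$. Then $G$ decreases at
unit rate, so she reaches $K$ at some finite time $t$. From there she needs at
most $G(x)-t$, wherever $M$ is.
\end{proof}

\section{The Circular Lake}\label{sec:circle}

The game in~\cite{vmp} also allows $r>\mu$, that is, $x\notin K$. For the disk,
the lower bound of Theorem~\ref{thm:value} is exact there too.

\begin{proposition}\label{prop:circle}
If $K$ is the unit disk, then~\eqref{eq:value} holds for all $x\in\R^2$.
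\end{proposition}
\begin{proof}
Here $\gamma=e$ and $b(\beta)=\beta-\pi/2$. Take $s=0$ and $J=[-T,T]$. We must
show that $\Phi_J(x)\le T$ implies $V\le T$. If $T\ge3\pi/2$, then $g_J=g_\R$
on $[0,2\pi]$, so $\Phi_J=G$ and Theorem~\ref{thm:cauchy} applies. Assume
therefore that $0<T<3\pi/2$.

Put $H(T,\beta)=T-g_J(0,\beta)$. The hypothesis is that $e(\beta)\cdot x\le H$
on $I_J$. By Lemma~\ref{lem:calc}, the envelope of these lines is
\[
z=He+H_\beta e'=m+(T-\tau)e,\qquad z_\beta=(T-\tau)e' .
\]
Let $\zeta(\beta)$ be the second coordinate of $z$, so that
$\zeta'=(T-\tau)\cos\beta$. The symmetry $H(T,2\pi-\beta)=H(T,\beta)$ gives
$\zeta(\pi)=0$, and hence $\zeta(\pi/2)>0$. Let $\beta_0=\max(0,\pi/2-T)$. On
$[\beta_0,\pi/2]$ we have $\tau\le T/2$, so $\zeta$ is strictly increasing.
Moreover,
\[
\zeta(\beta_0)=\begin{cases}T\cos T-\sin T,&T\le\pi/2,\\
-\frac12(1+\sin T),&T>\pi/2,\end{cases}
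\]
which is negative. So there is a unique $\beta_1\in(\beta_0,\pi/2)$ at which
$z$ lies on the horizontal axis, say $z=(\rho,0)$.

We have $\beta_1-3\pi/2<-T$, since otherwise $m=0$ and
$\zeta=(T-\pi/2)\sin\beta_1>0$ at $\beta_1$. Thus, near $(T,\beta_1)$,
\[
p=-T,\qquad H=\tfrac12\bigl(T-\beta+\pi/2+\cos(\beta+T)\bigr),\qquad
H_T-H_\beta=1 .
\]
By the implicit function theorem, $\beta_1$ and $\rho$ are smooth in $T$. At
$\beta_1$ we have $H=\rho\cos\beta_1$ and $H_\beta=-\rho\sin\beta_1$.
Differentiating the first relation gives
\[
\rho_T\cos\beta_1+\rho\sin\beta_1=1 .
\]
Also $\rho\ge1$, because $\gamma(0)$ satisfies $\Phi_J\le T$ by
Proposition~\ref{prop:M}. Therefore, for $0\le\beta\le\beta_1$,
\begin{equation}\label{eq:corner}
\begin{aligned}
\rho_T\cos\beta+\rho\sin\beta
&=\frac{\cos\beta-\rho\sin(\beta_1-\beta)}{\cos\beta_1}\\
&\le\frac{\cos\beta-\sin\beta_1\sin(\beta_1-\beta)}{\cos\beta_1}
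=\cos(\beta_1-\beta)\le1 .
\end{aligned}
\end{equation}

Let $\hat H$ be $2\pi$-periodic in $\beta$, equal to $H$ on
$[\beta_1,2\pi-\beta_1]$ and to $\rho\cos\beta$ on $[-\beta_1,\beta_1]$. It has
a Lipschitz derivative in $\beta$, and $\hat H+\hat H_{\beta\beta}\ge0$ a.e. So
it is the support function of a compact convex set $C_T$. This set contains
$x$, because the constraints with $|\beta|<\beta_1$ follow from those at
$\pm\beta_1$. It lies within $2T$ of $\gamma(0)$, and we put
$C_0=\{\gamma(0)\}$.

The function $\hat H$ is locally Lipschitz in $(T,\beta)$, and
$\hat H_T+|\hat H_\beta|\le1$ a.e. For $|\beta|<\beta_1$ this
is~\eqref{eq:corner}. Elsewhere it follows from Lemma~\ref{lem:mono} and
rotational symmetry, which give
$H(T-\delta,\beta\pm\delta)\ge H(T,\beta)-\delta$ for small $\delta>0$.
Integrating,
\[
\hat H(T-\delta,\beta-\sigma)\ge\hat H(T,\beta)-\delta
\qquad\text{for }|\sigma|\le\delta\le T .
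\]
The sets $C_{T-t}$, rotated through the angle $s(t)$, therefore satisfy the
hypothesis of Lemma~\ref{lem:sweep}. By following them, $L$ arrives by time
$T$.
\end{proof}

\begin{remark}
The three cases of Remark~\ref{rem:flow} are now the three regimes
of~\cite{vmp}. Let $\theta$ be the angle between $L$ and $M$, and recall that
$r=\mu|x|$. The first case gives $V=\cos^{-1}(r/\mu)$ on the FL. The second
gives straight paths that enter the FL at radius $\mu\cos\tau$, along lines
tangent to the circle of radius $\mu\cos^2\tau$. The third gives
$V=\pi/2+r/\mu$ for $\theta<r/\mu$. The corners $(\rho,0)$ trace out a
dispersal line along $\theta=\pi$, $r>\mu$.
\end{remark}

\section{Extremal Lakes}\label{sec:extremal}

Suppose that $M$ chooses his initial position after seeing $L$'s. The times
from her best starting point and from her worst starting point in $K$ are
\[
T_{\min}(K)=\min_xG(x),\qquad T_{\max}(K)=\max_{x\in K}G(x).
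\]
The minimum is attained in $K$, since $\nabla G\ne0$ outside $K$.
Formula~\eqref{eq:cauchy} also defines $G$ for a segment, whose perimeter is
taken to be twice its length. At the midpoint of a segment, $G=\ell/4$.

\begin{lemma}\label{lem:triangle}
Every triangle of perimeter $\ell$ has a point $x$, depending continuously on
the triangle, with $G(x)\le(3+\sqrt3)\ell/18$. The inequality is strict unless
the triangle is equilateral. In that case equality holds, $x$ is the center,
and every maximizing direction $e(\beta)$ of $g_\R(x,\cdot)$ points from $x$ to
a vertex.
\end{lemma}
\begin{proof}
Let the sides have lengths $a_i$ and midpoints $m_i$, and put
$r_i=\ell/4-a_i/2>0$. Then $r_i+r_j=|m_i-m_j|$ for $i\ne j$, and
$\sum r_i=\ell/4$. So the circles with centers $m_i$ and radii $r_i$ are
mutually tangent. Let $x$ and $\rho$ be the center and radius of the circle
inscribed in the gap between them. Then $x$ is interior to the triangle
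$m_1m_2m_3$, and $|x-m_i|=r_i+\rho$.

At a maximizing angle, $\gamma(p)$ and $\gamma(q)$ are distinct vertices $B$
and $C$, so $m=m_i$ for some $i$. Let $A$ be the third vertex. If the arc
$(p,q)$ passed through $A$, the bounds $\beta-\pi\le\alpha\le\beta$ would make
$e(\beta)$ a nonnegative combination of $B-A$ and $C-A$. But $x-m_i$ is a
positive combination of $A-B$ and $A-C$, contradicting~\eqref{eq:ray}. So the
arc is the side $BC$, and
\[
G(x)=\frac{a_i}2+|x-m_i|=\frac\ell4+\rho .
\]
Descartes' circle theorem~\cite{coxeter} and the inequalities of the means give
\[
\frac1\rho=\sum_i\frac1{r_i}+2\sqrt{\frac{r_1+r_2+r_3}{r_1r_2r_3}}
\ge\frac{9+6\sqrt3}{\ell/4},
\]
with equality exactly when the $r_i$ are equal. This is the stated bound. In
the equilateral case $x$ is the center, and $e(\beta)$ is the direction of
$x-m_i$, which points to $A$.
\end{proof}

\begin{theorem}\label{thm:extremal}
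Every convex lake of perimeter $\ell$ satisfies
\begin{equation}\label{eq:min}
\frac\ell4\le T_{\min}\le\frac{3+\sqrt3}{18}\,\ell .
\end{equation}
Equality holds on the left exactly for centrally symmetric lakes, and on the
right exactly for equilateral triangles. Furthermore,
\begin{equation}\label{eq:max}
\frac{\pi+2}{4\pi}\,\ell\le T_{\max}<\frac\ell2 .
\end{equation}
Equality holds on the left exactly for disks, and the constant $1/2$ cannot be
lowered.
\end{theorem}
\begin{proof}
Write $g=g_\R$. By~\eqref{eq:half}, $G(x)\ge\ell/4$, with equality exactly when
$g(x,\cdot)$ is constant. Differentiating, this means that
$h_x(\sigma)=h_x(\sigma+\pi)$ for all $\sigma$, i.e., that $K$ is symmetric
about $x$.

For the upper bound in~\eqref{eq:min} we use the classical Minkowski
decomposition of planar convex sets into triangles and
segments~\cite{schneider}. The map $h\mapsto h+h''$ identifies compact convex
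sets of perimeter $\ell$, up to translation, with nonnegative measures on the
unit circle that have mass $\ell$ and barycenter $0$. These are three linear
constraints, so the extreme measures have at most three atoms. They correspond
to triangles and segments. By Choquet's theorem, there is a probability measure
$\nu$ on triangles and segments $D$ of perimeter $\ell$ such that the support
function of $K$ is the $\nu$-average of theirs, up to translation.

Take the support function of each $D$ about the point $x_D$ of
Lemma~\ref{lem:triangle}, or about its midpoint if $D$ is a segment. The
average is $h_x$ for some $x$. If $\beta$ maximizes $g(x,\cdot)$, then
by~\eqref{eq:half},
\[
T_{\min}\le g(x,\beta)=\int g^D(x_D,\beta)\,d\nu(D)\le\frac{3+\sqrt3}{18}\,\ell,
\]
where $g^D$ is the function $g$ of the set $D$. If equality holds throughout,
then $\nu$-almost every $D$ is an equilateral triangle with a vertex in the
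direction $e(\beta)$. Up to translation there is only one such triangle, so $K$
is that triangle. Conversely, for an equilateral triangle $G$ is convex and has
threefold symmetry. It is thus minimized at the center, where
Lemma~\ref{lem:triangle} gives equality.

For~\eqref{eq:max}, note that $g(x,\beta)=g(0,\beta)+e(\beta)\cdot x$. Hence
\[
T_{\max}=\max_\beta\Bigl[h_0(\beta)+\frac12\int_{\beta-3\pi/2}^{\beta-\pi/2}h_0\Bigr].
\]
The bracket has mean $\ell/(2\pi)+\ell/4$, which gives the lower bound, with
equality exactly when the bracket is constant. For $k\ne0$, its $k$th Fourier
coefficient is that of $h_0$ multiplied by $1+(-1)^k\sin(k\pi/2)/k$. This
factor vanishes exactly for $k=\pm1$. So the bracket is constant if and only if
$h_0$ has no harmonics of order two or more, i.e., $K$ is a disk.

Finally, for $x\in K$ we have $h_x\ge0$. Since $K$ has positive width in every
direction, $h_x$ cannot vanish on a closed half circle. So $g>0$, and
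$G(x)<\ell/2$ by~\eqref{eq:half}. At an endpoint of a segment $G=\ell/2$, so
thin lakes approach this bound.
\end{proof}

For example, from the center of a square of side $a$ the time is exactly $a$.
From the center of an equilateral triangle of side $a$ it is $(3+\sqrt3)a/6$.

\section{Conclusion}\label{sec:conclusion}

The min-max time to reach the antipodal point has been found in every convex
lake, for all states in which $L$ starts within the track of that point. The
Focal Line and Universal Line of the circular game come from two objects
attached to any convex shore: its chord midpoints and its Wigner caustic. The
quarter-lap law characterizes central symmetry, and from the best starting
point no lake exceeds it by more than $5.2\%$.

For starting points outside the track, the Value has been determined for the
disk and, in every lake, for the worst initial position of $M$. For the
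remaining exterior states only the bounds of Theorems~\ref{thm:value}
and~\ref{thm:cauchy} have been proved. Nor is it claimed that $E$ is the best
point from which to begin an escape when the lake is not circular. Identifying
those points, and the min-max time to reach them, is a natural next step.

\end{document}
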